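# A Short Proof of Scale Uniqueness for Common Lines in Cryo-EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Muller, Duncan, Verbeke and Kileel record the common lines of $n$ cryo-electron microscopy (cryo-EM) images in a $2n\times n$ matrix whose blocks are observed only up to scale. Their main guarantee says that, generically, a rank-3 condition fixes the scales up to row and column factors, and that certain quadratic equations then fix them up to one number. We prove this from a single linear dependence among four rows, without expanding any $4\times4$ minor. We also show that the genericity assumption can be removed, and we replace their computer-assisted proof that the matrix determines the rotations by a short argument.

## Impact Statement

Common lines are used to estimate the unknown orientations of cryo-EM images. A recent method does this by rescaling a matrix of common lines until it satisfies algebraic constraints. The method is justified by the fact that, for noiseless data, essentially one rescaling works. This paper gives an explanation of that fact which can be checked by hand in a few lines.

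## 1. Introduction

In single particle cryo-EM, a molecule is reconstructed from projection images whose orientations are unknown. The Fourier transforms of any two images agree along a line. That these common lines generically determine the orientations, up to a global rotation and reflection, goes back to Vainshtein and Goncharov [1] and van Heel [2]. Dynerman [3] gives a proof by spherical trigonometry.

Muller, Duncan, Verbeke and Kileel [4] collect basis vectors for the common lines in one matrix. When the vectors are correctly scaled, the matrix has rank 3 and satisfies a family of quadratic equations. Their main guarantee [4, Theorem 5.1] is that these constraints identify the scales. This paper gives a simpler proof of that theorem (Theorem 4.1 below).

The only earlier proof we know is in [4, Appendix A]. It first normalizes a row and a column of the scales. It then expands one family of $4\times4$ minors in three index orderings, and a second family with a separate boundary case, using determinant identities to cancel coefficients. The statement about the quadratic equations is deduced from the resulting factorization. Our proof looks at the same pairs of block rows as the first family of minors, and reaches the same intermediate relation. The difference is that we examine the linear dependence among those rows. The two zero diagonal blocks force its coefficients to point along the common line, and the relation can be read off.

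Related scaling problems are well known in computer vision. Recovering scales from pairs of views by means of epipoles is the idea of Sturm and Triggs [5], and our argument is in that spirit. Nasihatkon, Hartley and Trumpf [6] study uniqueness in that setting. Analogues for block tensors appear in [7, 8]. For the recovery of rotations (Theorem 3.3) we use the orthonormality equations of Tomasi and Kanade [9], which also drive the algorithm in [4, Section 5.3]. Our proofs assume no result from these works.

### Advantages.

- The rank condition is used only to say that four rows are dependent. There is no normalization and no case analysis.
- The two halves of the theorem become independent. The first needs no determinant identity, and the second needs no rank condition.
- The genericity assumption is explicit, and a short supplement removes it (Proposition 4.4).

## 2. Background

We use the noiseless model of [4]. Let $\varphi:\mathbb R^3\to\mathbb R$ be the potential of an asymmetric molecule. Image $i$ is taken at a rotation $R^{(i)}\in\operatorname{SO}(3)$ with rows $\mathbf r_1^{(i)},\mathbf r_2^{(i)},\mathbf r_3^{(i)}$, regarded as column vectors. Its *viewing direction* is $\mathbf v_i:=\mathbf r_3^{(i)}$.

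By the Fourier slice theorem, the Fourier transform of image $i$ is the restriction of $\widehat\varphi$ to the plane $\mathbf v_i^\perp$, written in the basis $\mathbf r_1^{(i)},\mathbf r_2^{(i)}$. If $\mathbf v_i$ and $\mathbf v_j$ are not parallel, their planes meet in the ***common line*** spanned by $\mathbf v_i\times\mathbf v_j$. The coordinates of this vector in image $i$ are

$$
\mathbf a_{ij}:=\begin{pmatrix}\langle \mathbf r_1^{(i)},\mathbf v_i\times \mathbf v_j\rangle\\ \langle \mathbf r_2^{(i)},\mathbf v_i\times \mathbf v_j\rangle\end{pmatrix}=P_i\mathbf v_j,
\qquad\text{where}\quad
P_i:=\begin{pmatrix}-\mathbf r_2^{(i)\top}\\ \mathbf r_1^{(i)\top}\end{pmatrix}.
\tag{2.1}
$$

The equality holds because $\mathbf r_1^{(i)}\times\mathbf v_i=-\mathbf r_2^{(i)}$ and $\mathbf r_2^{(i)}\times\mathbf v_i=\mathbf r_1^{(i)}$. The rows of $P_i$ form an orthonormal basis of $\mathbf v_i^\perp$, and their cross product is $\mathbf v_i$. In particular, $\mathbf a_{ii}=\mathbf 0$.

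**Definition 2.1.** The rotations are ***generic*** if $\det(\mathbf v_i\ \mathbf v_j\ \mathbf v_k)\neq0$ for all distinct $i,j,k$.

This is a nonempty Zariski-open condition on $\operatorname{SO}(3)^n$. A statement proved under it therefore holds generically in the sense of [4].

## 3. Constraints on the common lines matrix

The images reveal each pair $(\mathbf a_{ij},\mathbf a_{ji})$ only up to a shared nonzero factor. This motivates the following definition from [4].

**Definition 3.1.** The ***pure common lines matrix*** of the rotations is the matrix $A=\psi(R^{(1)},\dots,R^{(n)})\in\mathbb R^{2n\times n}$ with $2\times1$ blocks $\mathbf a_{ij}$. A ***common lines matrix*** is a matrix $B$ with blocks $\mathbf b_{ij}=\lambda_{ij}\mathbf a_{ij}$, where the real ***scales*** satisfy $\lambda_{ij}=\lambda_{ji}\ne0$ for $i\neq j$, and $\lambda_{ii}=0$.

The constraints imposed in [4] are $\operatorname{rank}(B)=3$ together with the quadratic equations

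$$
\|\mathbf b_{ij}\|^2=\|\mathbf b_{ji}\|^2\qquad(i<j),\tag{3.1}
$$

$$
\det(\mathbf b_{ij}\ \mathbf b_{ik})=-\det(\mathbf b_{ji}\ \mathbf b_{jk})=\det(\mathbf b_{ki}\ \mathbf b_{kj})\qquad(i<j<k).\tag{3.2}
$$

Their necessity is [4, Theorem 3.2 and Propositions 3.3, 3.4]. We include the verification, in which the rank argument is unchanged from [4].

**Proposition 3.2.** *A pure common lines matrix $A$ satisfies (3.1) and (3.2). If the viewing directions span $\mathbb R^3$, then $\operatorname{rank}(A)=3$.*

*Proof.* We have $\|\mathbf a_{ij}\|=\|\mathbf v_i\times\mathbf v_j\|$, which gives (3.1). The rows of $P_i$ have cross product $\mathbf v_i$, so the Binet–Cauchy identity gives

$$
\det(\mathbf a_{ij}\ \mathbf a_{ik})=\langle \mathbf v_i,\mathbf v_j\times\mathbf v_k\rangle=\det(\mathbf v_i\ \mathbf v_j\ \mathbf v_k).\tag{3.3}
$$

The right side is alternating in $i,j,k$, which gives (3.2). Finally $A=PV$, where $P\in\mathbb R^{2n\times3}$ stacks the $P_i$ and $V=(\mathbf v_1\ \cdots\ \mathbf v_n)$. If the $\mathbf v_i$ span $\mathbb R^3$, then $V$ is surjective and $\ker P=\bigcap_i\mathbb R\mathbf v_i=0$. ∎

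A pure matrix in turn determines its rotations. The case $\tau=1$ of the next statement contains [4, Theorem 3.5], which is proved there by numerical homotopy continuation. It is not needed for Theorem 4.1.

**Theorem 3.3.** *Suppose the viewing directions of $R^{(1)},\dots,R^{(n)}$ span $\mathbb R^3$, and let $\tau\ne0$. Rotations $S^{(1)},\dots,S^{(n)}$ satisfy*

$$\psi(S^{(1)},\dots,S^{(n)})=\tau\,\psi(R^{(1)},\dots,R^{(n)})$$

*if and only if $\tau=\pm1$ and there is $Q\in\operatorname{SO}(3)$ with $S^{(i)}=\operatorname{diag}(\tau,\tau,1)\,R^{(i)}Q$ for all $i$.*

The proof is given in Appendix A.

## 4. Uniqueness of the scales

### 4.1. Generic rotations

The following is [4, Theorem 5.1], with slightly weaker hypotheses. There the rank is exactly 3, and part (b) also assumes the rank condition and (3.1).

**Theorem 4.1.** *Let $n\geq4$, and let $B$ be a common lines matrix of generic rotations, with scales $\lambda_{ij}$.*

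*(a) If $\operatorname{rank}(B)\le3$, then there are real numbers $\mu_1,\dots,\mu_n,\tau_1,\dots,\tau_n$ with $\lambda_{ij}=\mu_i\tau_j$ for all $i\ne j$.*

*(b) If $B$ satisfies (3.2), then there is a real number $\tau$ with $\lambda_{ij}=\tau$ for all $i\neq j$.*

*Proof.* (a) Fix $i\geq2$. The four rows in block rows $1$ and $i$ of $B$ are linearly dependent. The rows of $P_1$ and $P_i$ are bases of $\mathbf v_1^\perp$ and $\mathbf v_i^\perp$. So by (2.1) there are vectors $\mathbf x\perp\mathbf v_1$ and $\mathbf y\perp\mathbf v_i$, not both zero, with

$$
\lambda_{1j}\langle\mathbf x,\mathbf v_j\rangle=\lambda_{ij}\langle\mathbf y,\mathbf v_j\rangle\qquad(j=1,\dots,n).\tag{4.1}
$$

Taking $j=i$ gives $\mathbf x\perp\mathbf v_i$, and taking $j=1$ gives $\mathbf y\perp\mathbf v_1$. Hence $\mathbf x=\alpha\,\mathbf v_1\times\mathbf v_i$ and $\mathbf y=\beta\,\mathbf v_1\times\mathbf v_i$ with $(\alpha,\beta)\ne(0,0)$.

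For $j\notin\{1,i\}$, cancel $\det(\mathbf v_1\ \mathbf v_i\ \mathbf v_j)\neq0$ from (4.1) to get $\alpha\lambda_{1j}=\beta\lambda_{ij}$. These scales are nonzero, so both $\alpha$ and $\beta$ are nonzero. Setting $\mu_i:=\alpha/\beta$ for each $i\ge 2$, we have

$$
\lambda_{ij}=\mu_i\lambda_{1j}\qquad(i,j\ge2,\ i\ne j).\tag{4.2}
$$

Since $\lambda_{ij}=\lambda_{ji}$, equation (4.2) shows that $\lambda_{1i}/\mu_i$ has the same value for all $i\geq2$. Call this value $\tau_1$, so that $\lambda_{i1}=\mu_i\tau_1$. Put $\mu_1:=1$ and $\tau_j:=\lambda_{1j}$ for $j\ge2$. Then $\lambda_{ij}=\mu_i\tau_j$ for all $i\neq j$.

(b) Substitute (3.3) into (3.2) and cancel $\det(\mathbf v_i\ \mathbf v_j\ \mathbf v_k)\neq 0$. By symmetry of the scales, the result is

$$
\lambda_{ij}\lambda_{ik}=\lambda_{ij}\lambda_{jk}=\lambda_{ik}\lambda_{jk}.
$$

Thus $\lambda_{ij}=\lambda_{ik}=\lambda_{jk}$ for every triple. Any two off-diagonal scales that share an index are therefore equal, and so all of them are equal. ∎

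**Example 1.** For $n=4$, the existence of numbers $\mu_i$ satisfying (4.2) amounts to

$$\lambda_{12}\lambda_{34}=\lambda_{13}\lambda_{24}=\lambda_{14}\lambda_{23}.$$

Nonzero row and column factors preserve rank. Hence, for generic rotations, these two equations are equivalent to the vanishing of all 70 maximal minors of $B$.

**Remark 4.2.** Part (a) remains true for nonzero scales that are not symmetric. The derivation of (4.2) did not use symmetry. Given distinct $i,k\ge2$, apply the same argument to block rows $i$ and $k$, and choose $j\notin\{1,i,k\}$. This gives $\lambda_{i1}/\lambda_{k1}=\lambda_{ij}/\lambda_{kj}=\mu_i/\mu_k$. So $\tau_1:=\lambda_{i1}/\mu_i$ is again independent of $i$.

**Remark 4.3.** Let $A$ be the pure matrix of generic rotations. If a rescaling of $A$ as in Definition 3.1 is the pure matrix of some rotations, then it equals $\tau A$ by Proposition 3.2 and Theorem 4.1(b). By Theorem 3.3, exactly the values $\tau=\pm1$ occur. These are the two choices of handedness described in [4, Remark 3.6].

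### 4.2. Arbitrary rotations

When the rank is exactly 3, as it is in [4], it is enough that the common lines be defined.

**Proposition 4.4.** *Let $n\ge4$, and suppose that no two viewing directions are parallel. If a common lines matrix $B$ has rank $3$, then the conclusion of Theorem 4.1(a) holds. If $B$ also satisfies (3.2), then the conclusion of Theorem 4.1(b) holds.*

The proof is given in Appendix A.

## 5. Conclusion

The scale uniqueness theorem of [4] rests on two observations. First, a linear dependence between two block rows must lie along the common line of the two images, which makes their scales proportional. Second, the determinant equations force the three scales of each triple of images to agree.

Our results concern exact and complete data. It would be useful to have a version of (4.2) with error bounds for noisy common lines, and to know which patterns of missing common lines still determine the scales.

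## Appendix A. Additional proofs

*Proof of Theorem 3.3.* Let $\varepsilon=\pm1$ and $Q\in\operatorname{SO}(3)$. Replacing each $R^{(i)}$ by $\operatorname{diag}(\varepsilon,\varepsilon,1)R^{(i)}Q$ replaces $P_i$ by $\varepsilon P_iQ$ and $\mathbf v_j$ by $Q^\top\mathbf v_j$. By (2.1), this multiplies the pure matrix by $\varepsilon$. That proves the "if" direction.

Conversely, suppose $P'V'=\tau PV$, where primes refer to the rotations $S^{(i)}$. This matrix has rank 3 by Proposition 3.2. Hence $P'$ and $P$ have the same column space, and $P'=PG$ for an invertible $3\times3$ matrix $G$. Both $P_i$ and $P_iG$ have orthonormal rows, so

$$P_i\,(GG^\top-I)\,P_i^\top=0.$$

In other words, the bilinear form $GG^\top-I$ restricts to zero on every plane $\mathbf v_i^\perp$.

Relabel so that $\mathbf v_1,\mathbf v_2,\mathbf v_3$ is a basis, and let $\mathbf w_1,\mathbf w_2,\mathbf w_3$ be its dual basis. Given $a,b\in\{1,2,3\}$, possibly equal, choose $c\in\{1,2,3\}\setminus\{a,b\}$. Then $\mathbf w_a,\mathbf w_b\in\mathbf v_c^\perp$, so $\mathbf w_a^\top(GG^\top-I)\mathbf w_b=0$. Therefore $GG^\top=I$, and $G=\varepsilon Q$ with $\varepsilon=\pm1$ and $Q\in\operatorname{SO}(3)$.

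The rotations $S^{(i)}$ and $\operatorname{diag}(\varepsilon,\varepsilon,1)R^{(i)}Q$ now have the same first two rows, so they are equal. The first paragraph gives $\tau=\varepsilon$. ∎

*Proof of Proposition 4.4.* We first show that the viewing directions span $\mathbb R^3$. If not, they are all orthogonal to a unit vector $\mathbf w$, and $\mathbf v_i\times\mathbf v_j=s_{ij}\mathbf w$ with $s_{ij}=-s_{ji}$. By (2.1), $\mathbf a_{ij}=s_{ij}\mathbf u_i$, where $\mathbf u_i\ne\mathbf 0$ is the coordinate vector of $\mathbf w$ in image $i$. Then $B$ has the same row space as the skew-symmetric matrix $(\lambda_{ij}s_{ij})$. Its rank is therefore even, a contradiction.

Call a triple of distinct indices *independent* if its viewing directions are linearly independent. Every pair lies in an independent triple. If a triple is dependent, some viewing direction lies off its plane, and its index forms an independent triple with any two members of the given one.

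Apply the argument following (4.1) to block rows $i\neq j$, cancelling only the nonzero determinants. It gives a number $\rho_{ij}\ne0$ such that

$$\rho_{ij}=\lambda_{im}/\lambda_{jm}\quad\text{whenever }\{i,j,m\}\text{ is independent}.$$

Clearly $\rho_{ji}=1/\rho_{ij}$. We claim that $\rho_{ij}\rho_{jk}\rho_{ki}=1$ for all distinct $i,j,k$. For an independent triple, the product is

$$\frac{\lambda_{ik}}{\lambda_{jk}}\cdot\frac{\lambda_{ji}}{\lambda_{ki}}\cdot\frac{\lambda_{kj}}{\lambda_{ij}}=1.$$

For a dependent triple, compute all three factors with one $\mathbf v_m$ off its plane, and the product telescopes. It follows that $\rho_{ij}=\mu_i/\mu_j$, where $\mu_1:=1$ and $\mu_i:=\rho_{i1}$ for $i\ge2$. The symmetric array $\kappa_{ij}:=\lambda_{ij}/(\mu_i\mu_j)$, defined for $i\ne j$, thus satisfies

$$\kappa_{im}=\kappa_{jm}\quad\text{whenever }\{i,j,m\}\text{ is independent}.\tag{A.1}$$

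Every symmetric array satisfying (A.1) is constant. Indeed, if $\{i,j,m\}$ is dependent, choose $\mathbf v_\ell$ off its plane to get $\kappa_{im}=\kappa_{\ell m}=\kappa_{jm}$. So any two entries sharing an index are equal.

Writing $\kappa$ for the constant, we obtain $\lambda_{ij}=\mu_i\tau_j$ with $\tau_j:=\kappa\mu_j$. Finally, suppose $B$ satisfies (3.2). The proof of Theorem 4.1(b), applied to the independent triples, shows that $(\lambda_{ij})_{i\neq j}$ itself satisfies (A.1). Hence it is constant. ∎
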